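\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{PULSE-SGD: The Optimal Number of Event-Triggered and Compressed Messages in Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many event-triggered, compressed messages $n$ nodes need in order to minimize a smooth, strongly convex objective on $\R^d$ at the centralized rate $O(\frac1{nT})$. With $b$-bit messages, and with the network and the problem constants fixed, the answer per link is
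\[
\Theta\Big(\frac{d\log T}{\min\{\beta,\ d+\log\beta\}}\Big),\qquad \beta=b+\log T,
\]
uniformly over a wide range of $d$ and $b$. For time-triggered algorithms the same formula holds with $\beta=b$. In fixed dimension, event-triggering therefore needs fewer than logarithmically many messages, even if they are empty. On a path the optimum is $(1+o(1))\frac{d\log T}{2\log\log T}$, and on every other graph we determine it within a factor of four. If the Hessian is Lipschitz, the optimum falls to $\Theta(\log\log T)$. The upper bounds are attained by a new algorithm, PULSE-SGD, which assumes no bound on gradients or heterogeneity. The lower bounds hold for all randomized algorithms.
\end{abstract}

\section{Introduction}\label{intro}
Communication is a major cost of \emph{decentralized} training, in which nodes hold private data and talk only to their neighbors in a graph. It can be reduced by compressing messages \cite{KSJ19}, by communicating less often, or by letting each node decide from its own state when to transmit. Singh, Data, George and Diggavi \cite{SDGD19} combined the three in SPARQ-SGD. For smooth, strongly convex objectives with bounded stochastic gradients, their Theorem~1 bounds the error after $T$ iterations by
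\begin{equation}\label{eq:sparq}
(12+o(1))\frac{\sigma^2}{\mu nT}+O\Big(\frac{c_0}{\delta^2T^{1+\epsilon}}+\frac{H^2}{\delta^4\omega^2T^2}+\frac{H^3}{\delta^6\omega^3T^3}\Big).
\end{equation}
Here $\sigma^2$ is the gradient variance, $\mu$ the strong convexity parameter, $\delta$ the spectral gap and $\omega$ the compression parameter. The trigger is checked every $H$ steps, and $c_0,\epsilon$ describe its threshold.

This theorem shows that triggering does not harm the rate, but it does not quantify what triggering saves. Its only bound on the number of transmissions is $T/H$, which is at least of order $\sqrt T$ when the first term dominates. In this paper we ask for the \emph{smallest} number of transmissions that preserves the first term.

\paragraph{Related work.}
Later compressed methods \cite{HP23,IGS24,AY26} removed the bounded gradient assumption. The most recent of these, CED-EF \cite{AY26}, reaches the centralized rate after about $n/(\omega^2\delta^2)$ iterations. These methods transmit in every iteration. Accelerated methods without compression are studied in \cite{SY26}.

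The smallest communication totals that we know for general objectives are logarithmic. For a fixed condition number, quantized gradient descent reaches accuracy $1/T$ from exact gradients with $O(\log T)$ messages and $O(d\log T)$ bits per node \cite{AK20}. CEAL \cite{SGZC23} obtains these counts with noisy gradients of a common objective. Tsitsiklis and Luo \cite{TL87} proved that $\Omega(d\log T)$ bits are necessary in a model without a clock. Arjevani and Shamir \cite{AS15} proved that $\Omega(\log T)$ rounds are necessary in high dimension for a structured class of algorithms.

It is known that the time of a message carries information. This has been studied in information theory \cite{AV96,DFO10}, communication complexity \cite{IW10} and event-triggered control \cite{KTCF20}. Timing saves bits, but optimization also needs \emph{interaction}, and our main task is to find out how much. For this we use pointer chasing \cite{NW93}, analyzed with the density-restoring partitions of \cite{GPW17} in the manner of \cite{MYZ25}. Recursively nested instances were used for round lower bounds in low-dimensional linear programming in \cite{AKZ19}.

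\paragraph{Contributions.}
We consider $n\ge2$ nodes on a connected graph of diameter $D$, which minimize
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d,
\]
where only node $i$ can sample gradients of $f_i$. Theorem~\ref{thm:up} replaces \eqref{eq:sparq} by $10\sigma^2/(\mu nT)$ after an explicit burn-in. It uses weaker assumptions on the objectives and bounds the number of messages on every run. Theorem~\ref{thm:low} gives matching lower bounds. For messages of any fixed size $b\ge1$, the optimal counts per link are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&fixed $d$&fixed $d$, Lipschitz Hessian&$\log T\le d\le\sqrt T$\\
\midrule
time-triggered&$\Theta(\log T)$&$\Theta(\log T)$&$\Theta(d\log T)$\\
event-triggered&$\Theta(\log T/\log\log T)$&$\Theta(\log\log T)$&$\Theta(d)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Paper organization.}
Section~\ref{sec:alg} gives the model and the algorithm, and Section~\ref{sec:main} the results. Section~\ref{sec:outline} explains the ideas of the proofs, which appear in full in the appendices.

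\section{Our Algorithm: PULSE-SGD}\label{sec:alg}
Throughout, $\log=\log_2$, $\B(c,r)$ is a closed Euclidean ball, and $\Pi$ denotes Euclidean projection.

\begin{definition}[Communication model]
Time consists of $T$ slots, and in each slot every node may draw one stochastic gradient. A known set $\mathcal I_T$ of synchronization indices meets every interval of $H$ slots. At the end of a slot in $\mathcal I_T$, a node may send each neighbor a \emph{packet} with a payload of $b\ge0$ bits, or stay silent. After slot $T$, node $i$ outputs a point $x_i$. An algorithm is \emph{time-triggered} if the slot, sender and receiver of every packet are fixed in advance. An \emph{event-triggered} algorithm has no such restriction.
\end{definition}

As in \cite{SDGD19}, the nodes are synchronous and silence is free. The nodes know the graph and the constants $L,\mu,R,\sigma$ of Section~\ref{sec:main}. We write
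\[
\kappa=\frac L\mu,\quad \alpha=\frac1{\sqrt{2\kappa}},\quad \eps=\frac{\sigma}{\mu\sqrt{nT}},\quad
\ell=\Big\lceil\log\Big(4n\kappa T\Big(1+\frac{\mu R}\sigma\Big)\Big)\Big\rceil .
\]

\paragraph{Event-triggered communication.}
Fix an integer $\tau\ge0$ with $s:=b+\tau\ge1$. A string is sent in blocks of $s$ bits. Each block is allotted $2^\tau$ windows of $H$ slots. The sender fires once, at the first synchronization index of the window whose number is given by the first $\tau$ bits of the block. The other $b$ bits form the payload. Thus a block costs one packet and $H2^\tau$ slots. For $\tau=0$ the scheme is time-triggered.

\paragraph{Compressed averaging.}
Local gradients may be arbitrarily large, but their average is small near the optimum. We therefore add them modulo a prime, an idea that goes back to \cite{KM79} and was used in decentralized SGD in \cite{LD20}. The procedure $\mathrm{Avg}(\Gamma,\eta)$ has a range $\Gamma$ and a precision $\eta\le\Gamma$. Put $h=2\eta/\sqrt d$ and $S=\Z^d\cap\B(0,n\Gamma/h)$. Let $\psi:\Z^d\to\Z_P$ be an additive map that is injective on $S$, as provided by Lemma~\ref{lem:avg}.

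Node $i$ has an input $g_i$ and rounds $g_i/h$ to a nearest point $z_i\in\Z^d$. The values $\psi(z_i)$ are summed up a breadth-first spanning tree, and the total is sent back down. Every node returns $\hat g=hz/n$ if the total equals $\psi(z)$ for some $z\in S$, and $\hat g=0$ otherwise. When several calls are made together, their strings are concatenated.

\paragraph{Accelerated step.}
We use a constant-parameter form of accelerated stochastic approximation \cite{GL12}. Given a state $(x,z)$, a closed convex set $\mathcal D$ and an estimate $\hat g$ of the gradient at $y=(x+\alpha z)/(1+\alpha)$, set
\begin{equation}\label{eq:step}
w=(1-\alpha)z+\alpha y,\qquad z^+=\Pi_{\mathcal D}\Big(w-\frac\alpha\mu\hat g\Big),\qquad x^+=(1-\alpha)x+\alpha z^+ .
\end{equation}

\paragraph{Localization.}
The first phase shrinks a common ball $\B(c,r)$ around the minimizer, starting from $c=0$. It has a budget of $Q$ query points and stops when
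\[
r\le r_*:=1100\,Q\sqrt{n\ell Q}\;\eps .
\]
To \emph{query} a point, each node computes the robust gradient estimate of Fact~\ref{fact:mom} from $16\ell$ groups of $\lceil T/(128\ell Q)\rceil$ fresh samples. The nodes then apply $\mathrm{Avg}$ to these estimates. There are three rules for one step.
\begin{itemize}
\item[(A)] \emph{Gradient rule.} Take $Q=\lceil4\ell/\alpha\rceil$, and start from $x=z=0$ and $r=R/\alpha$. Query $y$ with $(\Gamma,\eta)=(2Lr,\mu r/16)$ and apply \eqref{eq:step} with $\mathcal D=\R^d$. Set $c\gets z^+$ and $r\gets r\sqrt{1-\alpha/2}$.
\item[(B)] \emph{Table rule.} Let
\begin{equation}\label{eq:MK}
M=\frac{s}{4\log(2s)},\qquad K=\Big\lceil\frac{d\log(2+R/\eps)}{\log M-d\log(15\kappa)}\Big\rceil,\qquad\theta=3M^{-1/d}.
\end{equation}
Take $Q=sK$ and start from $r=R$. Query together all points of a $\theta r$-net of $\B(c,r)$ of size at most $M$, with $(\Gamma,\eta)=(4Lr,L\theta r)$. Move $c$ to the net point with the smallest $\|\hat g\|$, and set $r\gets5\kappa\theta r$.
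\item[(C)] \emph{Newton rule}, for an $L_2$-Lipschitz Hessian with $L_2>0$ known. Take $Q=\ell$, and follow (A) while $r>\bar r:=\mu/(16\sqrt dL_2)$. After that, query $c$ and the $d$ points obtained by adding $r$ to one coordinate of $c$, with $(\Gamma,\eta)=(4Lr,\mu r_*/(16Q))$. Let $\mathcal A$ be the affine map that interpolates the answers. Move $c$ to a minimizer of $\|\mathcal A(\cdot)\|$ on $\B(c,r)$, and set $r\gets\max\{r_*,r^2/(2\bar r)\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{PULSE-SGD, run by every node}
\begin{algorithmic}[1]
\STATE Choose $\tau$ and one of the rules (A), (B), (C).
\STATE \emph{Phase 1.} While $r>r_*$, take one step of the chosen rule.
\STATE Set $c\gets\Pi_{\B(0,R)}(c)$, $\mathcal D=\B(c,r_*)\cap\B(0,R)$ and $x=z=c$.
\STATE \emph{Phase 2.} Set $J=\lceil\alpha^{-1}\ln(4\kappa r_*^2/\eps^2)\rceil$ and $\lambda=\sqrt{1-\alpha}$.
\FOR{$j=J-1,\dots,0$}
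\STATE Let $g_i$ be the mean of $m_j=\lceil\frac T2(1-\lambda)\lambda^j\rceil$ fresh stochastic gradients at $y$.
\STATE Compute $\hat g$ by $\mathrm{Avg}\big(200Lr_*,\ \mu\eps^2/(100r_*)\big)$ and update $(x,z)$ by \eqref{eq:step}.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

Nets, maps $\psi$ and tie-breaking rules are agreed in advance, so all nodes hold the same iterates. The radii and string lengths do not depend on the data. Hence the windows allotted to each block are known beforehand.

\section{Main Results}\label{sec:main}
\paragraph{Assumptions.}
{\sf(i)} {\bf Objective:} The $f_i$ are differentiable. Their average $f$ is $L$-smooth and $\mu$-strongly convex, with minimum $f^*$ attained at $x^*\in\B(0,R)$.
{\sf(ii)} {\bf Bounded variance:} Samples are independent. The stochastic gradients of node $i$ are unbiased with variance at most $\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$ and $\sigma>0$.

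\begin{theorem}[Convergence and number of packets]\label{thm:up}
There is an absolute constant $C$ such that, in each case below, PULSE-SGD ends within $T$ slots, sends at most $N$ packets over each link on every run, and satisfies
\begin{equation}\label{eq:goal}
\E f(x_i)-f^*\le\frac{10\,\sigma^2}{\mu nT}\qquad\text{for every node }i.
\end{equation}
\begin{itemize}
\item[(a)] With rule (A), $N=C\sqrt\kappa\,\ell\,\big(1+\frac{d\log(n\kappa)}s\big)$, provided that $T\ge50(DH2^\tau+\ell)N$.
\item[(b)] With rule (B), $N=2K+C\sqrt\kappa\log(\ell s)\big(1+\frac{d\log(\ell s)}s\big)$, provided that $M\ge(48n\kappa)^{2d}$ and $T\ge50(DH2^\tau+\ell s)N$. Here $M$ and $K$ are as in \eqref{eq:MK}.
\item[(c)] With rule (C) and $\tau=\lceil\frac14\log T\rceil$, $N=O(\log\log T)$, provided that $\nabla^2f$ is $L_2$-Lipschitz, all other parameters are fixed, and $T$ is large enough.
\end{itemize}
\end{theorem}

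The proof is in Appendix~\ref{app:up}. The converse below uses only instances with exact gradients in which every $f_i$ is $L$-smooth and $\mu$-strongly convex.

\begin{theorem}[Lower bounds]\label{thm:low}
Let $\kappa\ge3$. Suppose that an algorithm, possibly with shared randomness, achieves $\E\|x_i-x^*\|^2\le\varrho^2$ at every node on every instance. Let $A$ be a nonempty proper subset of the nodes, and let $N_A$ count the packets exchanged between $A$ and its complement. Put $\beta_0=b+\log(n^2T)$, or $\beta_0=b\ge1$ for a time-triggered algorithm.
\begin{itemize}
\item[(a)] On some quadratic instance, $\E N_A\ge d\,(\log(R/\varrho)-4)/(2\beta_0)$.
\item[(b)] Let $0<\zeta\le\frac14$ and $\Delta=\lceil17(\beta_0+2)/\zeta^2\rceil$. On some instance,
\[
\E N_A\ge(1-3\zeta)\Big\lfloor\frac{d\log(\zeta R/\varrho)}{d\log(96n)+\log\Delta}\Big\rfloor .
\]
\item[(c)] Suppose that accuracy is required only on instances with $L_2$-Lipschitz Hessians, that $\varrho=O(T^{-1/2})$, and that all other parameters are fixed. Then $\E N_A\ge(1-o(1))\log\log T$ on some such instance.
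\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Let $N^*$ be the infimum of all $N$ for which some algorithm, on every instance, achieves \eqref{eq:goal} with at most $N$ packets in expectation on each link. Appendix~\ref{app:cor} combines the two theorems as follows.

\begin{corollary}\label{cor}
Fix the graph and $H,L,\mu,R,\sigma$ with $\kappa\ge3$, and let $T\to\infty$.
\begin{itemize}
\item[(a)] Uniformly over $d\le\sqrt T$ and $\log(1+b)\le d+\sqrt{\log T}$,
\[
N^*=\Theta\Big(\frac{d\log T}{\min\{\beta,\ d+\log\beta\}}\Big),
\]
where $\beta=b+\log T$ for event-triggered and $\beta=b\ge1$ for time-triggered algorithms.
\item[(b)] Fix also $d$ and $b\ge0$. Let $K_T=\frac{d\log T}{2\log\log T}$, and let $\chi$ be the edge connectivity of the graph. For event-triggered algorithms,
\[
(1-o(1))\,K_T/\chi\le N^*\le(4+o(1))\,K_T/\chi .
\]
On a path, $N^*=(1+o(1))K_T$.
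\item[(c)] Fix $d,b$ and $L_2>0$, and restrict to $L_2$-Lipschitz Hessians. Then $N^*=\Theta(\log\log T)$ for event-triggered algorithms, and $N^*=\Theta(\log T)$ for time-triggered algorithms with $b\ge1$.
\end{itemize}
\end{corollary}

\begin{remark}
By part (a), event-triggering is worth the same, up to constants, as $\log T$ extra bits in every packet. The leading term in part (b) depends neither on the condition number nor on the spectral gap. Since $b=0$ is allowed, no compression of the payload is too severe for \eqref{eq:goal}.
\end{remark}

\begin{remark}[Burn-in]
The first term of \eqref{eq:sparq} dominates once $T\gtrsim nH^2/(\delta^4\omega^2)$. To compare, suppose that a compressor with $2^b$ possible outputs satisfies $\E\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2$ on the unit ball. Balls of radius $\sqrt{1-\omega}$ around its outputs cover the unit ball, so $2^b(1-\omega)^{d/2}\ge1$ and $d/b\le2/\omega$. Also $D=O(\delta^{-1/2}\log n)$ by the Chebyshev argument of \cite{CFM94}. With $\tau=\lceil\frac14\log T\rceil$, Theorem~\ref{thm:up}(a) thus applies once $T\gtrsim(\sqrt\kappa H/(\omega\sqrt\delta))^{4/3}$, up to logarithms. This has a smaller exponent in each of $n$, $H$, $1/\omega$ and $1/\delta$.
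\end{remark}

\section{Proof Outlines}\label{sec:outline}
\subsection{Proof Outline of Theorem~\ref{thm:up}}
In Phase~1 the radius is much larger than the sampling error, so the gradients are effectively exact. A packet carries $s$ bits. If $s$ is large, it can hold a table of gradients at $s^{1-o(1)}$ points, and one exchange then divides the radius by about $s^{1/d}$. This gives the count $K$. With a Lipschitz Hessian, a table of $d+1$ precise gradients squares the radius.

Phase~1 stops within a factor $\mathrm{poly}(n,\ell,Q)$ of the statistical radius $\eps$. Phase~2 removes this factor in $O(\sqrt\kappa\log(n\kappa\ell Q))$ accelerated steps. Its batches grow geometrically, which keeps both $\kappa$ and logarithms out of \eqref{eq:goal}.

\subsection{Proof Outline of Theorem~\ref{thm:low}}
Part (a) counts transcripts, as in \cite{TL87}. For parts (b) and (c) we build a tree of nested balls. In each ball, one side of the cut adds a small linear tilt that moves the minimizer into one of $\Delta$ smaller balls. The sides alternate, so locating the minimizer means following their pointers down the tree.

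A side that does not know the current pointer must spread its $\beta_0$ bits over $\Delta$ subtrees. Lemma~\ref{lem:ptr} shows that a packet then advances $1+O(\beta_0/\Delta)$ levels on average. We can therefore take $\Delta$ proportional to $\beta_0$, regardless of the depth, and this gives the sharp constant.

\section{Conclusion}
We found the optimal order of the number of compressed messages for strongly convex decentralized SGD, with and without event-triggering. The gain from triggering is unbounded as $T$ grows.

The results concern communication alone. They rely on a common clock, reliable links and known problem constants, and they do not bound local computation. Rule (B) needs $s$ to be exponential in $d$, and Corollary~\ref{cor}(a) shows that this is unavoidable for $o(\log T)$ packets. We have not determined how the constants in that part depend on $n$ and $\kappa$, and we do not treat the non-convex case of \cite{SDGD19}.

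\appendix
\section{Some Helpful Facts}
\begin{fact}[Volume bounds]\label{fact:vol}
Let $0<\theta\le1$. A ball of radius $r$ in $\R^d$ contains a $\theta r$-net of at most $(3/\theta)^d$ points. It also contains at least $\theta^{-d}$ points at pairwise distance at least $\theta r$.
\end{fact}

\begin{fact}[Robust mean, \cite{NY83}]\label{fact:mom}
Take $q$ independent means, each of $m$ independent samples of a random vector with variance at most $\sigma_i^2$. Around each mean draw the smallest ball that contains more than $q/2$ of the means, and return the center of the smallest such ball. With probability at least $1-e^{-q/8}$, the result is within $6\sigma_i/\sqrt m$ of the expectation.
\end{fact}
\begin{proof}
Call a mean good if its error is at most $2\sigma_i/\sqrt m$, which has probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-q/8}$. In that case the chosen ball has radius at most $4\sigma_i/\sqrt m$ and contains a good mean.
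\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
The map $\psi$ can be chosen so that $\mathrm{Avg}(\Gamma,\eta)$ sends at most $d\log(36n\Gamma/\eta)$ bits in each direction of each tree link. The vector $\tilde g=\frac hn\sum_iz_i$ is within $\eta$ of $\frac1n\sum_ig_i$. We always have $\|\hat g\|\le\Gamma$, and $\hat g=\tilde g$ whenever $\|\tilde g\|\le\Gamma$.
\end{lemma}
\begin{proof}
Let $\rho=n\Gamma/\eta\ge1$. A difference of two points of $S$ has Euclidean norm at most $\rho\sqrt d$, and hence $1$-norm at most $\rho d$. The number of such integer vectors is at most
\[
\sum_{z\in\Z^d}e^{d-\|z\|_1/\rho}\le e^d(1+2\rho)^d\le(9\rho)^d .
\]
Choose a prime $P$ with $(9\rho)^d<P\le2(9\rho)^d$. A nonzero difference is nonzero modulo $P$, so it is orthogonal to a uniform $a\in\Z_P^d$ with probability $1/P$. By a union bound, $\psi(z)=\ip az\bmod P$ is injective on $S$ for some $a$. A residue takes $\lceil\log P\rceil\le d\log(36\rho)$ bits.

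Rounding moves each $g_i$ by at most $h\sqrt d/2=\eta$. The last two claims follow from the definition of $S$, because $\|\tilde g\|\le\Gamma$ means $\sum_iz_i\in S$.
\end{proof}

\begin{lemma}[One accelerated step]\label{lem:acc}
Let $x^*\in\mathcal D$, $\Phi=f(x)-f^*+\frac\mu2\|z-x^*\|^2$ and $e=\hat g-\nabla f(y)$. Then \eqref{eq:step} gives
\[
\Phi^+\le(1-\alpha)\Phi+\frac{\alpha^2}\mu\|e\|^2-\alpha\ip e{w-x^*}.
\]
\end{lemma}
\begin{proof}
The definitions give $x^+-y=\alpha(z^+-w)$ and $L\alpha^2=\mu/2$. Smoothness, convexity and strong convexity yield
\begin{align*}
f(x^+)&\le(1-\alpha)f(x)+\alpha\big[f(y)+\ip{\nabla f(y)}{z^+-y}\big]+\tfrac\mu4\|z^+-w\|^2\\
&\le(1-\alpha)f(x)+\alpha f^*-\tfrac{\alpha\mu}2\|y-x^*\|^2+\alpha\ip{\hat g-e}{z^+-x^*}+\tfrac\mu4\|z^+-w\|^2 .
\end{align*}
The optimality condition of the projection gives
\[
\alpha\ip{\hat g}{z^+-x^*}\le\tfrac\mu2\big(\|w-x^*\|^2-\|z^+-x^*\|^2-\|z^+-w\|^2\big).
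\]
Also $\|w-x^*\|^2\le(1-\alpha)\|z-x^*\|^2+\alpha\|y-x^*\|^2$. Together these give
\[
\Phi^+\le(1-\alpha)\Phi-\tfrac\mu4\|z^+-w\|^2-\alpha\ip e{z^+-w}-\alpha\ip e{w-x^*}.
\]
The two middle terms sum to at most $\alpha^2\|e\|^2/\mu$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}
\paragraph{The good event.}
We check below that each rule queries at most $Q$ points and that $Q\le T$. Let $\mathcal E$ be the event that all robust estimates satisfy the bound of Fact~\ref{fact:mom}. Each query uses fresh samples, so $\Pr(\mathcal E^c)\le nQe^{-2\ell}\le nT4^{-\ell}$. The output always lies in $\B(0,R)$, where $f-f^*\le2LR^2$. By the choice of $\ell$, the contribution of $\mathcal E^c$ to the expected error is at most
\begin{equation}\label{eq:bad}
2LR^2\,nT\,4^{-\ell}\le\mu\eps^2/8 .
\end{equation}
On $\mathcal E$, the average of the local estimates at each query point differs from $\nabla f$ by at most
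\begin{equation}\label{eq:nu}
6\sigma\sqrt{128\ell Q/T}\le68\mu\eps\sqrt{n\ell Q}\le\frac{\mu r_*}{16Q}.
\end{equation}
We now show that on $\mathcal E$ each rule maintains $\|c-x^*\|\le r$. Recall that $r>r_*$ whenever a step is taken.

\paragraph{Rule (A).}
We claim that $\Phi\le\frac\mu2r^2$ throughout. Initially $\Phi\le LR^2=\frac\mu2r^2$. If the claim holds before a step, then $x$ and $z$, and hence $y$ and $w$, are within $r$ of $x^*$. By \eqref{eq:nu} and Lemma~\ref{lem:avg}, $\|\tilde g-\nabla f(y)\|\le\mu r/8$. Thus $\|\tilde g\|\le2Lr$ and $\hat g=\tilde g$. Lemma~\ref{lem:acc} gives
\[
\Phi^+\le\tfrac\mu2r^2\big(1-\alpha+\tfrac{\alpha^2}{32}+\tfrac\alpha4\big)\le\tfrac\mu2r^2\big(1-\tfrac\alpha2\big),
\]
which proves the claim. Since $R/(\alpha\eps)\le2^\ell$, there are at most $Q$ steps. Each sends strings of $O(d\log(n\kappa))$ bits.

\paragraph{Rule (B).}
We have $1/Q\le\theta\le1$. So the net exists, and the bound \eqref{eq:nu} is at most $L\theta r$. At each net point, $\|\nabla f\|\le2Lr$ and $\|\tilde g-\nabla f\|\le2L\theta r$, so $\hat g=\tilde g$. Some net point is within $\theta r$ of $x^*$, and there $\|\hat g\|\le3L\theta r$. The selected point therefore has $\|\nabla f\|\le5L\theta r$, and by strong convexity it is within $5\kappa\theta r$ of $x^*$.

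Since $5\kappa\theta=15\kappa M^{-1/d}\le M^{-1/(2d)}\le\frac12$, there are at most $K\le\ell$ steps. The string of one step has at most
\[
M\big(d\log(48n)+\log M\big)\le2M\log M\le s/2
\]
bits. Each step thus costs one packet in each direction of each tree link.

\paragraph{Rule (C).}
The initial use of (A) takes $O(1)$ steps. In a later step the query points are within $2r$ of $x^*$, and $\|\tilde g-\nabla f\|\le2\eta\le2Lr$ at each of them. So $\hat g=\tilde g$ again.

The affine map $\mathcal T(x)=\nabla f(c)+\nabla^2f(c)(x-c)$ is within $L_2r^2/2$ of $\nabla f$ on $\B(c,r)$. Hence $\|\mathcal A-\mathcal T\|\le\nu:=2\eta+L_2r^2/2$ at the query points. Every point of the ball is an affine combination of the query points whose coefficients have $1$-norm at most $3\sqrt d$. Therefore $\|\mathcal A-\nabla f\|\le4\sqrt d\,\nu$ on the ball. Comparing the new center $c'$ with $x^*$ gives $\|\nabla f(c')\|\le8\sqrt d\,\nu$. For large $T$ we have $Q\ge2\sqrt d$, and so
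\[
\|c'-x^*\|\le\frac{\sqrt d\,r_*}Q+\frac{r^2}{4\bar r}\le\max\Big\{r_*,\frac{r^2}{2\bar r}\Big\}.
\]
The ratio $r/(2\bar r)$ starts at or below $\frac12$ and is squared until $r=r_*$. So there are $O(\log\log T)$ steps and query points, which is at most $Q$ for large $T$. Each string has $O(\log T)$ bits and costs $O(1)$ packets.

\paragraph{Phase 2.}
Condition on an outcome of Phase~1 in $\mathcal E$. Projecting $c$ onto $\B(0,R)$ does not increase its distance to $x^*$. Hence $x^*\in\mathcal D$, and initially $\Phi\le Lr_*^2$. The points $x,y,z,w$ stay in $\mathcal D$, so $\|\nabla f(y)\|\le2Lr_*$ and $\|w-x^*\|\le2r_*$.

In step $j$, let $u=\frac1n\sum_ig_i-\nabla f(y)$. Given the past, $\E u=0$ and $\E\|u\|^2\le v_j:=\sigma^2/(nm_j)$. If $\|\tilde g\|\le\Gamma$, then $\|e-u\|\le\eta$. Otherwise $\|u\|\ge197Lr_*$ and $\|e\|\le202Lr_*\le1.03\|u\|$. In both cases,
\[
\|e\|^2\le1.1\|u\|^2+11\eta^2,\qquad\|e-u\|\le\eta+\frac{\|u\|^2}{90Lr_*}.
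\]
The point $w$ is determined by the past. So Lemma~\ref{lem:acc} gives, given the past,
\begin{align*}
\E\Phi^+&\le(1-\alpha)\Phi+\frac{\alpha^2}\mu(1.1v_j+11\eta^2)+2\alpha r_*\eta+\frac{\alpha v_j}{45L}\\
&\le(1-\alpha)\Phi+1.15\frac{\alpha^2v_j}\mu+\frac{\alpha\mu\eps^2}{40}.
\end{align*}
Since $1-\lambda\ge\alpha/2$,
\[
\sum_j(1-\alpha)^jv_j\le\frac{2\sigma^2}{nT(1-\lambda)}\sum_j\lambda^j\le\frac{8\mu^2\eps^2}{\alpha^2}.
\]
Also $(1-\alpha)^JLr_*^2\le\mu\eps^2/4$. Unrolling the recursion bounds the final $\E\Phi$ by $(\frac14+9.2+\frac1{40})\mu\eps^2$. Adding \eqref{eq:bad} gives less than $10\mu\eps^2$, which is \eqref{eq:goal}.

\paragraph{Packets and time.}
Let $\ell'=\log(n\kappa\ell Q)$. Phase~2 has $J=O(\sqrt\kappa\,\ell')$ steps, with strings of $O(d\ell')$ bits. It therefore costs $O(\sqrt\kappa\,\ell'(1+d\ell'/s))$ packets per link.
\begin{itemize}
\item In case (a), $\ell'=O(\log(n\kappa\ell))$, so $\ell'=O(\ell)$ and $\ell'^2=O(\ell\log(n\kappa))$.
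\item In case (b), $n\kappa\le s$ and $Q\le s\ell$, so $\ell'=O(\log(\ell s))$.
\item In case (c), $\ell'=O(\log\log T)$.
\end{itemize}
Adding the cost of Phase~1 gives the stated values of $N$.

Sampling takes at most $T/8+16\ell Q$ slots in Phase~1 and $T/2+J$ slots in Phase~2. The tree has depth at most $D$ and is processed level by level, so communication takes at most $DH2^\tau N$ slots. It suffices that
\[
16\ell Q+J+DH2^\tau N\le3T/8 ,
\]
which also implies $Q\le T$. For $C$ large enough we have $J\le N$, and moreover $Q\le N$ in case (a) and $Q\le sN$ in case (b). The inequality then follows from the hypothesis on $T$. In case (c) its left side is $o(T)$.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Alice simulates the nodes in $A$, and Bob simulates the others. In a \emph{round}, the two players simultaneously send one message each. The next lemma is a clock-removal argument of the kind used in \cite{IW10}.

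\begin{lemma}\label{lem:sim}
Fix the random seed of the algorithm and an integer $k\ge0$. There is a $k$-round protocol, with at most $2^{\beta_0}$ possible values per message, in which both players obtain the outputs of their own nodes whenever $N_A\le k$.
\end{lemma}
\begin{proof}
Order the pairs (slot, directed cut edge) by slot, breaking ties in a fixed way. Suppose that both players know the first $j$ crossing packets. Each continues the simulation of their own side as if nothing more arrived. Each then announces the pair and payload of the next crossing packet that this side would send, or ``none''. There are at most $1+\frac12n^2T2^b\le2^{\beta_0}$ possible announcements.

Decisions in a slot depend only on packets from earlier slots. So both simulations make the correct decisions up to and including the slot of the true next packet, and the earlier announcement is that packet. After $k$ rounds, the players finish their simulations as if nothing more arrived. For a time-triggered algorithm, only the payload needs to be announced.
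\end{proof}

\paragraph{Part (a).}
We may assume that $R>16\varrho$. By Fact~\ref{fact:vol}, $\B(0,R)$ contains at least $(R/4\varrho)^d$ points at pairwise distance at least $4\varrho$. Draw $v$ uniformly among them. Let $f_i(x)=\frac\mu2\|x-nv/|A|\|^2$ for $i\in A$, and $f_i(x)=\frac\mu2\|x\|^2$ otherwise. Then $x^*=v$.

Let $k=\lfloor d(\log(R/\varrho)-4)/\beta_0\rfloor$, and fix a node $i\notin A$. Given the seed, $x_i$ is determined by the list of crossing packets. It therefore takes at most $2^{\beta_0k}$ values on runs with $N_A\le k$. Hence
\[
\Pr(N_A\le k,\ \|x_i-v\|<2\varrho)\le2^{\beta_0k}(4\varrho/R)^d\le\tfrac14 .
\]
Markov's inequality gives $\Pr(\|x_i-v\|\ge2\varrho)\le\frac14$. So $\Pr(N_A\ge k+1)\ge\frac12$, and the claimed bound holds for some $v$.

\paragraph{Pointer chasing.}
Consider the complete $\Delta$-ary tree of depth $p$. Each internal vertex points to an independent, uniformly random child. Alice owns the pointers at even depths, and Bob owns those at odd depths. Following the pointers from the root gives the \emph{true path} and the \emph{true leaf}.

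\begin{lemma}\label{lem:ptr}
Let $\Delta\ge4$ and $0\le k<p$. After a deterministic $k$-round protocol with at most $2^{\beta_0}$ values per message, the probability that both players name the true leaf is at most
\[
\frac2\Delta+\frac{16k(\beta_0+2)}{\Delta(p-k)} .
\]
\end{lemma}
\begin{proof}
A referee keeps a record that includes the transcript, and declares some internal vertices \emph{frozen}. Between rounds the following hold, given the record.
\begin{itemize}
\item The two inputs are independent, and each is uniform on some set.
\item The pointers of frozen vertices are determined.
\item Each input is \emph{dense}: any set $S$ of its unfrozen vertices takes any given assignment with probability at most $(2/\Delta)^{|S|}$.
\end{itemize}
Initially nothing is frozen. The \emph{marker} is the first unfrozen vertex on the true path, and it is determined by the record. If the marker is a leaf, the referee stops. Otherwise, in the next round, the referee refines each player's set $\X$ in three steps, each time recording and keeping the part that contains the actual input.
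\begin{enumerate}
\item Split $\X$ according to the player's message.
\item If the player owns the marker, split according to its pointer and freeze it.
\item Restore density as in \cite{GPW17}. Start with $\mathcal Z_1=\X$. While $\mathcal Z_j\neq\emptyset$, choose an inclusion-maximal set $S_j$ of unfrozen vertices, possibly empty, on which at least a fraction $(2/\Delta)^{|S_j|}$ of $\mathcal Z_j$ takes one assignment. Let $\X_j$ be the elements of $\mathcal Z_j$ with that assignment, and let $\mathcal Z_{j+1}=\mathcal Z_j\setminus\X_j$. If the input lies in $\X_j$, freeze $S_j$.
\end{enumerate}
By the maximality of $S_j$, the part $\X_j$ is dense. Given the earlier record, each player's refinement depends only on that player's input. So the three properties are preserved.

\emph{Few vertices are frozen.} For a player with $m$ unfrozen pointers, consider the potential $\log(\Delta^m/|\X|)$. It starts at $0$ and is never negative. Step~1 raises it by at most $\beta_0$ in expectation. Step~2 does not raise it in expectation, because the pointer has entropy at most $\log\Delta$ and $m$ falls by one. Step~3 changes it by at most $-|S_j|+\log(|\X|/|\mathcal Z_j|)$, and
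\[
\sum_j\frac{|\X_j|}{|\X|}\log\frac{|\X|}{|\mathcal Z_j|}\le\int_0^1\log\frac1t\,dt<2 .
\]
Let $F$ be the number of vertices frozen in step~3, over all rounds and both players. It follows that $\E F\le2k(\beta_0+2)$.

\emph{Few of them are useful.} Consider a round that starts with marker $u$. Call a vertex \emph{exposed} in this round if it is a descendant of $u$, belongs to the player who does not own $u$, and is in the frozen set at the end of the round. Say that it \emph{survives} if it also lies in the subtree of the child to which $u$ points. Let $U$ and $V$ count exposures and survivals over all rounds.

Given the earlier record, the exposed set is independent of the pointer of $u$, which takes each value with probability at most $2/\Delta$. Thus $\E V\le\frac2\Delta\E U$. Every exposed vertex was frozen in step~3 of some round, and it is never exposed again once it fails to survive. Thus $U\le F+V$. These bounds give
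\[
\E V\le\frac2{\Delta-2}\,\E F\le\frac{8k(\beta_0+2)}\Delta .
\]

\emph{Conclusion.} Suppose that the marker descends $1+t$ levels in a round. It passes over $t$ frozen vertices below its old position. The first, third, and so on of these are exposed and survive. The final depth of the marker is therefore at most $k+2V$. By Markov's inequality, it reaches a leaf with probability at most $2\E V/(p-k)$.

If the final marker is internal, then given the record, the answer of the player who does not own it is independent of its pointer. That answer is correct with probability at most $2/\Delta$.
\end{proof}

\paragraph{Embedding the tree.}
Let $\gamma=\Delta^{-1/d}/(96n)$. For numbers $t_0,\dots,t_{p-1}\in(0,1]$, set $r_0=R$ and $r_{j+1}=\gamma t_jr_j$.

\begin{lemma}\label{lem:emb}
There are points $c_v\in\B(0,R)$, one for each leaf $v$, at pairwise distance at least $8r_p$, with the following property. For every choice of pointers there are smooth functions $f_i$ such that:
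\begin{itemize}
\item $f_i$ depends only on Alice's pointers if $i\in A$, and only on Bob's otherwise;
\item $\mu I\preceq\nabla^2f_i\preceq3\mu I$ and $\|\nabla^3f_i\|\le C'\mu\max_j(t_j/r_j)$, for an absolute constant $C'$;
\item the minimizer of $f$ is $c_v$, where $v$ is the true leaf.
\end{itemize}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:vol}, there are $a_1,\dots,a_\Delta\in\B(0,\frac1{12n})$ at pairwise distance at least $8\gamma$. Place the root at $0$. If $v$ has depth $j$ and is placed at $c_v$, place its $m$th child at $c_v+t_jr_ja_m$. Let $O_v$ be the open ball of radius $4r_j$ around $c_v$. The balls of the children of $v$ are pairwise disjoint. They lie in the interior of $\B(c_v,r_j)$, since $\frac1{12n}+4\gamma<1$. This proves the claims about the leaves. It also shows that the shells $O_v\setminus\B(c_v,r_j)$ of all vertices are pairwise disjoint.

Fix a smooth function $\phi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, with $|\phi'|,|\phi''|\le1$. To obtain one, mollify the function that falls from $1$ to $0$ with second derivative $-1$ on $[\frac32,\frac52]$ and $+1$ on $[\frac52,\frac72]$. For an internal vertex $v$ at depth $j$ that points to $v'$, define
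\[
h_v(x)=\ip{c_{v'}-c_v}{x-c_v}\;\phi(\|x-c_v\|/r_j).
\]
The second and third derivatives of $h_v$ vanish outside its shell. The gradient and Hessian of $x\mapsto\phi(\|x\|)$ have norm at most $1$, and its third derivative is bounded by an absolute constant. The product rule gives
\[
\|\nabla^2h_v\|\le(2+4)\frac{\|c_{v'}-c_v\|}{r_j}\le\frac1{2n},\qquad\|\nabla^3h_v\|=O\Big(\frac{t_j}{nr_j}\Big).
\]
For $i\in A$, let
\[
f_i(x)=\mu\|x\|^2-\frac{2\mu n}{|A|}\sum_{v\text{ owned by Alice}}h_v(x).
\]
For $i\notin A$, use Bob's vertices and $n-|A|$ in place of $|A|$. The derivative bounds follow because the shells are disjoint.

The average is $f(x)=\mu\|x\|^2-2\mu\sum_vh_v(x)$. Let $v_0,\dots,v_p$ be the true path. Near $c_{v_p}$, each $h_{v_j}$ is affine with gradient $c_{v_{j+1}}-c_{v_j}$, and every other $h_v$ vanishes. These gradients sum to $c_{v_p}$, so $\nabla f(c_{v_p})=0$.
\end{proof}

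\paragraph{Parts (b) and (c).}
Take $\zeta$ and $\Delta$ as in (b), and suppose that $p\ge1$ and $r_p\ge\varrho/\zeta$. Run the algorithm on the instance of Lemma~\ref{lem:emb} with random pointers. Each player uses one fixed node and names the leaf nearest to its output. By Markov's inequality, the probability that one of them errs is at most $2\varrho^2/(4r_p)^2\le\zeta$.

Let $k=\lfloor(1-\zeta)p\rfloor$. Apply Lemmas~\ref{lem:sim} and~\ref{lem:ptr} for each seed. The probability that $N_A\le k$ and both players are right is at most $17(\beta_0+2)/(\Delta\zeta)\le\zeta$. Hence $\Pr(N_A\le k)\le2\zeta$, and for some choice of pointers
\[
\E N_A\ge(1-2\zeta)(k+1)\ge(1-3\zeta)p .
\]

For (b), take all $t_j=1$. Then $r_p=R\gamma^p$, and the largest admissible $p$ is the floor in the statement. If that floor is less than $1$, there is nothing to prove.

For (c), take $t_j=r_j/R'$ with $R'=\max\{R,C'\mu/L_2\}$. The Hessians are then $L_2$-Lipschitz, and $\gamma r_{j+1}/R'=(\gamma r_j/R')^2$. For fixed $\zeta$ we have $\Delta=O(\log T)$, so
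\[
\log\frac{R'}{r_p}\le2^p\log\frac{R'}{\gamma R}=2^p\cdot O(\log\log T).
\]
Hence $p=\log\log T-\log\log\log T-O(1)$ is admissible. Since $\zeta$ is arbitrary, (c) follows.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
By strong convexity, \eqref{eq:goal} implies the hypothesis of Theorem~\ref{thm:low} with $\varrho^2=20\eps^2$. Both $\log(R/\varrho)$ and $\log(2+R/\eps)$ equal $\frac12\log T+O(1)$, and $\ell=\Theta(\log T)$. For the upper bounds take $\tau=\lceil\frac14\log T\rceil$, or $\tau=0$ in the time-triggered case. Then $s$, $\beta_0$ and $\beta$ have the same order.

\paragraph{Part (a).}
Theorem~\ref{thm:low}(a) gives $N^*=\Omega(d\log T/\beta)$. Theorem~\ref{thm:low}(b) with $\zeta=\frac14$ gives $N^*=\Omega(d\log T/(d+\log\beta))$. The floor there is harmless, because its argument is $\Omega(\sqrt{\log T})$ in the stated range. For the upper bound there are two cases.

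If $M<(48n\kappa)^{2d}$, then $d+\log\beta=O(d)$. Theorem~\ref{thm:up}(a) gives $N=O(\log T+d\log T/\beta)$, which is of the required order. Its condition on $T$ holds because $(2^\tau+\ell)N=O(T^{3/4}\log T)$.

Otherwise $\log s\ge13d$, and the bound on $b$ gives $\log s=O(\sqrt{\log T})$. In Theorem~\ref{thm:up}(b) we then have $K=O(d\log T/\log s)$. The remaining term of $N$ is
\[
O(\log(\ell s)+\log^2\ell)=O(\sqrt{\log T})=O(d\log T/\log s).
\]
This is of the required order, since $d+\log\beta=O(\log s)$. The condition on $T$ holds because $\ell sN=T^{o(1)}$.

\paragraph{Part (b).}
For fixed $\zeta$ we have $\log\Delta=\log\log T+O(1)$. Apply Theorem~\ref{thm:low}(b) to a cut with $\chi$ edges. Since $\zeta$ is arbitrary, the lower bound follows.

For the upper bound use rule (B). Here $\log M=(1-o(1))\log\log T$, so $K=(1+o(1))K_T$, and Phase~2 costs $O(\log\log T)$ packets per link. By the theorem of Nash-Williams and Tutte \cite{Nas61}, every $2\chi$-edge-connected multigraph has $\chi$ edge-disjoint spanning trees. Doubling each link therefore gives $\chi$ spanning trees that together use each link at most twice. Use them cyclically for the steps of Phase~1. Each link then carries at most $4\lceil K/\chi\rceil$ packets in that phase. The trees have depth less than $n$, so communication still takes $o(T)$ slots.

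On a path, root successive steps of Phase~1 at alternate ends and omit their downward passes. The root of a step selects the new center. It attaches the index of this center in the net, at most $\log M+1\le s/2$ bits, to the upward pass of the next step. That pass starts at this root and visits every node, and each node draws its samples when the pass reaches it. Sampling is now sequential, so we take $Q=nsK$. This keeps the sampling time within $T/8+16\ell Q$ and leaves the rest of Appendix~\ref{app:up} unchanged. One last pass announces the final center. Each link carries $K+O(\log\log T)=(1+o(1))K_T$ packets.

\paragraph{Part (c).}
The event-triggered claim follows from Theorems~\ref{thm:up}(c) and~\ref{thm:low}(c). The time-triggered claim follows from Theorem~\ref{thm:up}(a) and the proof of Theorem~\ref{thm:low}(a), which uses only instances with constant Hessians.\qed

\end{document}
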